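# Comparing the norms of the inverse of Nekrasov and diagonally dominant matrices using scaling matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every nonsingular $n\times n$ matrix satisfies $\|A^{-1}\|_\infty\le n^{1/p}\|A^{-1}\|_p$, and this factor is optimal for Nekrasov matrices. We show that, if a positive diagonal matrix $S$ makes $AS$ strictly diagonally dominant by rows, then $n^{1/p}$ can be replaced by a logarithmic factor times the condition number of $S$. For $p=1$ we find the best constant for every $S$. For complex strictly diagonally dominant matrices, the best constant is $1+\frac12+\dots+\frac1n$ when $p=1$, is asymptotic to $\frac1p\log n$ for each fixed finite $p$, and is $\frac12\log n+\Theta(\log n/(\log\log n)^2)$ when $p=2$. Applications to the minimal singular value are included.

## 1. Introduction

Many upper bounds for $\|A^{-1}\|_\infty$ are known when $A$ has some form of diagonal dominance (see [3, 9, 10, 11, 12]). When the quantity of interest is the minimal singular value $\sigma_n(A)$, it is usual to apply one of them to both $A$ and $A^T$ and to use

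$$\sigma_n(A)\ge\tau(A):=\left(\|A^{-1}\|_1\|A^{-1}\|_\infty\right)^{-1/2}.\tag{1}$$

Varah [12] did this for diagonally dominant matrices, and Orera and Peña [11, Corollary 4.3] for Nekrasov matrices.

Let us recall the classes involved. A complex matrix $A=(a_{ij})_{1\le i,j\le n}$ is *SDD* if $|a_{ii}|>\sum_{j\ne i}|a_{ij}|$ for all $i$. It is a *Nekrasov matrix* if $|a_{ii}|>h_i(A)$ for all $i$, where

$$h_i(A):=\sum_{j<i}|a_{ij}|\frac{h_j(A)}{|a_{jj}|}+\sum_{j>i}|a_{ij}|.$$

An *$M$-matrix* is a real matrix with nonpositive off-diagonal entries and nonnegative inverse. We call a positive diagonal matrix $S$ a *scaling matrix* for $A$ if $AS$ is SDD.

In [11], scaling matrices are constructed for all Nekrasov matrices and used to bound the infinity norm, the 1-norm and the 2-norm of the inverse. Here we ask what a scaling matrix says about the relation between these norms: *given $S$, how large can $\|A^{-1}\|_\infty/\|A^{-1}\|_p$ be?* The answer tells us how much is lost by working with the infinity norm, and in particular how much is lost in (1).

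The general bound $n^{1/p}$ (see [8, Chapter 6]) cannot be improved for Nekrasov matrices without using $S$. Indeed, all nonsingular lower triangular matrices are Nekrasov, and their inverses can approach the matrix with ones in its last row and zeros elsewhere. Table 1 compares this with our results for $S=I$.

| Class | $p=1$ | $p=2$ | fixed $p<\infty$ |
|---|---|---|---|
| Nekrasov | $n$ | $\sqrt n$ | $n^{1/p}$ |
| SDD $M$-matrices | $\mathcal H_n$ | $\frac12\log n+O(1)$ | $\frac1p\log n+O(1)$ |
| SDD | $\mathcal H_n$ | $\frac12\log n+\Theta\Big(\frac{\log n}{(\log\log n)^2}\Big)$ | $\big(\frac1p+o(1)\big)\log n$ |

*Table 1. Supremum of $\|A^{-1}\|_\infty/\|A^{-1}\|_p$, where $\mathcal H_n:=1+\frac12+\dots+\frac1n$.*

The closest earlier results that we know concern self-adjoint differential operators. Van den Berg and Carroll [1] bounded this ratio, with $p=2$, for Dirichlet Laplacians, and Vogt [13] found its optimal leading term in high dimension. Integrating the norm of the semigroup as in [13] gives the factor $1+\frac12\log n$ for Hermitian SDD matrices with positive diagonal. That argument needs $\|e^{-tA}\|_2\le e^{-t\sigma_n(A)}$, which can fail without symmetry. For nonreversible Markov chains, singular values control time averages instead (see [2, 5, 7]), an idea that we use in Theorem 4.1. We also use an inequality of Grigor'yan and Verbitsky [6] for nonnegative kernels. Our upper bounds for the ratio require neither symmetry nor column dominance, and those in the last row of Table 1 allow arbitrary complex entries.

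Section 2 derives a maximum principle from a scaling matrix and presents a family of extremal matrices. Section 3 gives the best constant for $p=1$ and treats $M$-matrices. Section 4 deals with complex matrices and other norms. Section 5 applies the results to the minimal singular value.

We end with some notation. Let $N:=\{1,\dots,n\}$ and let $\mathbf 1$ be the vector of ones. The matrix $Z$ has ones in the positions $(i,i+1)$ and zeros elsewhere, and $|X|$ is the matrix of moduli of the entries of $X$. For $S=\operatorname{diag}(s_i)_{i=1}^n$ we write $s:=(s_1,\dots,s_n)^T$ and $\kappa:=\max_i s_i/\min_i s_i$. Logarithms are natural, and $\log_+x:=\max\{0,\log x\}$.

## 2. Scaling matrices and a maximum principle

By Theorem 2.1 of [11], every Nekrasov matrix has scaling matrices given by

$$s_i=\frac{h_i(A)+\epsilon_i}{|a_{ii}|},\qquad \sum_{j<i}\frac{|a_{ij}|\epsilon_j}{|a_{jj}|}<\epsilon_i\le|a_{ii}|-h_i(A),\tag{2}$$

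and one of them can be computed in $O(n^2)$ operations. Our results hold for these and for any other scaling matrices.

We first show that $|A^{-1}|$ satisfies a maximum principle, whatever the signs of the entries of $A$. The passage from (i) to (iii) below is a matrix version of Lemma 2.5 of [6].

**Theorem 2.1.** *Let $S$ be a scaling matrix for $A$ and let $G=(g_{ij}):=|A^{-1}|$. Given a vector $f\ge0$, let $u_i:=(Gf)_i/s_i$.*

*(i) If $f\neq0$ and $u_m=\max_i u_i$, then $f_m>0$.*

*(ii) For all $t\ge0$ and $i\in N$, we have $\sum_{j:\,u_j>t}g_{ij}f_j\ge s_i(u_i-t)$.*

*(iii) If $\psi:[0,\infty)\to[0,\infty)$ is continuous and nondecreasing, then*

$$\sum_{j}g_{ij}f_j\psi(u_j)\ge s_i\int_0^{u_i}\psi(t)\,dt,\qquad i\in N.$$

*Proof.* (i) Choose a complex vector $v$ with $|v|=f$ and $(A^{-1}v)_m=(Gf)_m$. The vector $x:=(AS)^{-1}v$ is nonzero, and $|x_j|\le u_j\le u_m=x_m$ for all $j$. Hence

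$$f_m=|(ASx)_m|\ge\Big(|a_{mm}|s_m-\sum_{j\ne m}|a_{mj}|s_j\Big)x_m>0.$$

(ii) Let $f'_j:=f_j$ if $u_j\le t$ and $f'_j:=0$ otherwise. If $f'\ne0$, then by (i) the maximum of $(Gf')_j/s_j$ is attained at an index with $u_j\le t$. Since $Gf'\le Gf$, this maximum is at most $t$. So $(Gf')_i\le s_it$ in all cases, and we subtract this from $(Gf)_i=s_iu_i$.

(iii) By (ii), the left-hand side is

$$\psi(0)s_iu_i+\int_0^\infty\sum_{j:\,u_j>t}g_{ij}f_j\,d\psi(t)\ge s_i\Big(\psi(0)u_i+\int_0^{u_i}(u_i-t)\,d\psi(t)\Big).$$

Integration by parts gives the result. ∎

The following matrices will show the sharpness of most of our bounds.

**Example 2.2.** Given $S$, $1\le p<\infty$ and $0<\theta<1$, let $t_j:=s_1^p+\dots+s_j^p$ and

$$A_\theta:=\operatorname{diag}(t_js_j^{1-p})_{j=1}^n\,(I-\theta Z)\,S^{-1}.$$

This is an $M$-matrix with scaling matrix $S$. Its inverse is upper triangular, with entries $\theta^{j-i}s_is_j^{p-1}/t_j$ for $i\le j$. Copson's form of Hardy's inequality [4] states that, for $\lambda_i>0$ and $x_i\ge0$,

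$$\sum_i\lambda_i\Big(\sum_{j\ge i}\frac{\lambda_jx_j}{\lambda_1+\dots+\lambda_j}\Big)^p\le p^p\sum_i\lambda_ix_i^p$$

(for $p=1$ it is an identity). With $\lambda_i=s_i^p$, it gives $\|A_\theta^{-1}\|_p\le p$. Summing the first row of the inverse, we obtain

$$\lim_{\theta\to1}\frac{\|A_\theta^{-1}\|_\infty}{\|A_\theta^{-1}\|_p}\ge\frac{s_1}{p}\sum_{j=1}^n\frac{s_j^{p-1}}{t_j}.\tag{3}$$

For $S=I$, the right-hand side is $\mathcal H_n/p$. For $S=\operatorname{diag}(\kappa,1,\dots,1)$, it is at least

$$\frac\kappa p\sum_{k=0}^{n-1}\frac1{\kappa^p+k}\ge\frac\kappa p\log\Big(1+\frac n{\kappa^p}\Big).\tag{4}$$

Reversing the order of the indices turns $A_\theta$ into a lower triangular matrix, which is Nekrasov with all $h_i=0$. The reordered $S$, normalized by $\max_i s_i=1$, then has the form (2).

## 3. Bounding $\|A^{-1}\|_\infty$ by means of $|A^{-1}|$

Since $A^{-1}$ and $|A^{-1}|$ have the same 1-norm, Theorem 2.1 leads to a complete answer for $p=1$.

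**Theorem 3.1.** *Let $S$ be a scaling matrix for $A$, and let $s_{(1)}\le\dots\le s_{(n)}$ be its diagonal entries in increasing order. Then*

$$\|A^{-1}\|_\infty\le\Gamma(S)\,\|A^{-1}\|_1,\qquad\Gamma(S):=\sum_{k=0}^{n-1}\frac{s_{(n)}}{s_{(n)}+s_{(1)}+\dots+s_{(k)}}.$$

*For every $S$, this constant is the best possible, even for $M$-matrices. In particular, the best constant for SDD matrices is $\Gamma(I)=\mathcal H_n$.*

*Proof.* Let $\nu:=\|A^{-1}\|_1$ and take $f=\mathbf 1$ in Theorem 2.1. After a simultaneous permutation of rows and columns, $u_1\ge\dots\ge u_n\ge u_{n+1}:=0$. Define

$$t_k:=\sum_{i\le k}s_i,\qquad E_k:=\sum_{i\le k}s_i(u_i-u_{k+1}),\qquad E_0:=0.$$

Theorem 2.1(ii) with $t=u_{k+1}$ gives $0\le E_k\le\sum_{i,j\le k}g_{ij}\le k\nu$. Moreover, $E_k-E_{k-1}=t_k(u_k-u_{k+1})$. Summation by parts now gives, for each $m\in N$,

$$u_m=\sum_{k=m}^n\frac{E_k-E_{k-1}}{t_k}\le\sum_{k=m}^{n-1}E_k\Big(\frac1{t_k}-\frac1{t_{k+1}}\Big)+\frac{E_n}{t_n}\le\nu\Big(\frac m{t_m}+\sum_{k>m}\frac1{t_k}\Big).$$

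Thus the $m$th row sum of $G$ satisfies

$$s_mu_m\le\nu\sum_{k=1}^n\frac{s_m}{t_{\max\{k,m\}}}.$$

The sum $t_{\max\{k,m\}}$ contains $s_m$ and at least $k-1$ other entries of $s$, so it is at least $s_m+s_{(1)}+\dots+s_{(k-1)}$. Since $x/(x+a)$ is nondecreasing in $x>0$ for $a\ge0$, we get $s_mu_m\le\nu\,\Gamma(S)$.

For optimality, order the entries of $S$ as $s_{(n)},s_{(1)},\dots,s_{(n-1)}$ and use (3) with $p=1$. ∎

The next result holds for every finite $p$. For $M$-matrices we have $|A^{-1}|=A^{-1}$, so it compares two norms of the inverse.

**Theorem 3.2.** *Let $S$ be a scaling matrix for $A$ and let $1\le p<\infty$. Then*

$$\|A^{-1}\|_\infty\le\kappa\Big(2^{1/p}+\log_+\frac{n^{1/p}}\kappa\Big)\,\big\||A^{-1}|\big\|_p .$$

*Proof.* We may assume that $\|G\|_p=1$ and $\min_i s_i=1$. Take $f=\mathbf 1$ and fix $m\in N$. We claim that

$$u_m\le2^{1/p}+\log_+(n^{1/p}/s_m).\tag{5}$$

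Let $a:=u_m+1-2^{1/p}$. If $a<1$, then (5) is clear. Otherwise, define $\psi(t)$ as $1$ on $[0,1]$, as $e^{t-1}$ on $[1,a]$ and as $e^{a-1}$ on $[a,\infty)$. Let $\phi(t):=\int_0^t\psi$. Theorem 2.1(iii) and $\|G\|_p=1$ give

$$\sum_is_i^p\phi(u_i)^p\le\sum_i\psi(u_i)^p.$$

Since $\phi\ge\psi$ on $[1,\infty)$, we have $\psi(u_i)^p-s_i^p\phi(u_i)^p\le1$ for every $i$. Also, $\psi(u_m)=e^{a-1}$ and $\phi(u_m)=2^{1/p}e^{a-1}$. Therefore

$$s_m^pe^{p(a-1)}\le(2s_m^p-1)e^{p(a-1)}\le n-1,$$

which proves (5). Finally, multiply (5) by $s_m\le\kappa$ and use that $x\big(2^{1/p}+\log_+(n^{1/p}/x)\big)$ increases with $x$. ∎

By (4), the constant of Theorem 3.2 exceeds the best one depending on $n$, $p$ and $\kappa$ by at most $2^{1/p}\kappa$. With $\kappa=1$, this completes the second row of Table 1.

## 4. Bounds for complex matrices and their sharpness

For $p>1$, cancellation can make $\|A^{-1}\|_p$ smaller than $\||A^{-1}|\|_p$, so a different argument is needed. Multiplying $A$ on either side by a unitary diagonal matrix preserves its scaling matrices and all the $p$-norms of its inverse. In the next two proofs we can therefore assume that $a_{ii}>0$ for all $i$ and that $\|A^{-1}\|_p=1$. We begin with an explicit bound.

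**Theorem 4.1.** *Let $S$ be a scaling matrix for $A$ and let $1\le p<\infty$. Then*

$$\|A^{-1}\|_\infty\le\kappa\Big(2+\frac4{\log3}\log_+\frac{n^{1/p}}\kappa\Big)\|A^{-1}\|_p .$$

*Proof.* Let $K:=(I+4A)^{-1}$. Since $\|(I+4A)x\|_p\ge3\|x\|_p$, we have $\|K\|_p\le1/3$. Hence $A^{-1}=4\sum_{k\ge1}K^k$ and $\|K^k\|_\infty\le n^{1/p}3^{-k}$.

In each row of $S^{-1}(I+4A)S$, the diagonal entry exceeds the sum of the other moduli by more than 1. Varah's bound [12] gives $\|S^{-1}KS\|_\infty\le1$, and so $\|K^k\|_\infty\le\kappa$.

Write $\max\{1,n^{1/p}/\kappa\}=3^{j+\delta}$, with $j$ an integer and $0\le\delta<1$. Using $3^\delta\le1+2\delta$, we obtain

$$\|A^{-1}\|_\infty\le4\kappa\sum_{k\ge1}\min\{1,3^{j+\delta-k}\}=4\kappa\Big(j+\frac{3^\delta}2\Big)\le4\kappa\Big(j+\delta+\frac12\Big).\qquad∎$$

We now reduce the coefficient of the logarithm to its optimal value 1. The idea is that a row of the scaled inverse with a large sum of moduli is almost invariant under the associated semigroup. This leaves little room for cancellation. We measure the semigroup with exponential weights, a standard device for heat kernels (see [13, Section 2]), and truncate the weights so that they cannot amplify the remaining cancellation.

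**Theorem 4.2.** *There is an absolute constant $c$ with the following property. Let $S$ be a scaling matrix for $A$, let $1<p<\infty$, and let $\Lambda\ge\max\{2,\log(\|s\|_p/\|s\|_\infty)\}$. Then*

$$\|A^{-1}\|_\infty\le\kappa\,\Lambda\Big(1+\frac c{\log^2\Lambda}\Big)\|A^{-1}\|_p .$$

*In particular, one can always take $\Lambda=\max\{2,\frac1p\log n\}$.*

*Proof.* All constants implied by $O(\cdot)$ are absolute. It suffices to treat $\Lambda\ge\Lambda_0$, for a large absolute constant $\Lambda_0$. Smaller values then follow from the case $\Lambda=\Lambda_0$ by enlarging $c$.

Normalize $\|s\|_p=1$, fix $m\in N$, and let $B:=S^{-1}AS$. This matrix is SDD with positive diagonal. After a unitary diagonal similarity, the $m$th row of $B^{-1}$ is $\omega y^T$, where $|\omega|=1$ and $y_j=|(A^{-1})_{mj}|s_j/s_m$. Put

$$T:=\sum_jy_j,\qquad L:=\Lambda+\log(\|s\|_\infty/s_m).$$

Then $L\ge\log(1/s_m)$ and $\Lambda\le L\le\Lambda\|s\|_\infty/s_m$. The $m$th row sum of $|A^{-1}|$ is at most $Ts_m/\min_js_j$. So it is enough to prove that

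$$T\le L\big(1+O(\log^{-2}L)\big),\tag{6}$$

and we may assume that $T\ge L$. Set $r:=\frac12\log L$ and $\eta:=r^{-2}$.

*Step 1: the semigroup.* Let $Q(t):=e^{-tB}$. Since $\|I-hB\|_\infty\le1$ for small $h>0$, we have $\|Q(t)\|_\infty\le1$ for $t\ge0$. Also, $I-Q(t)=B\int_0^tQ(t')\,dt'$, and $y^TB$ is $\bar\omega$ times the $m$th row of $I$. Hence, for every vector $f$,

$$|y^Tf-y^TQ(t)f|\le t\|f\|_\infty.\tag{7}$$

For $0<z<1$, let $R_z:=(zI+B)^{-1}=S^{-1}(zI+A)^{-1}S$. Then

$$\int_0^\infty e^{-zt}Q(t)\,dt=R_z,\qquad\int_0^\infty te^{-zt}Q(t)\,dt=R_z^2,\qquad\|(zI+A)^{-1}\|_p\le\frac1{1-z}.$$

*Step 2: the weights.* Define $b_j\in[0,L]$ by

$$e^{b_j}:=\min\big\{\max\{y_j^{1/p}/s_j,\,1\},\ 1/s_m\big\}.$$

Let $v_j:=s_je^{b_j}$, $w_j:=y_je^{-b_j}/s_j$ and $q:=p/(p-1)$. Then

$$v_j^p\le y_j+s_j^p,\qquad w_j^q\le y_j+|(A^{-1})_{mj}|^q.$$

Each row of $A^{-1}$ has $q$-norm at most $\|A^{-1}\|_p=1$. Therefore $\|w\|_q\|v\|_p\le T+1$.

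For a matrix $X$, a function $\varphi$ and a vector $f$, write

$$[X,\varphi,f]:=\sum_{i,j}y_iX_{ij}\,\varphi(b_i-b_j)\,f_j.$$

Say that $\varphi$ has *mass at most $M$* if $\varphi(x)=e^{-x}\int_{\mathbb R}e^{\mathrm i\xi x}\,d\mu(\xi)$ for a complex measure $\mu$ of total variation at most $M$. We have

$$y_i(R_z^k)_{ij}e^{-(b_i-b_j)}=w_i\big((zI+A)^{-k}\big)_{ij}v_j,$$

and the factors $e^{\pm\mathrm i\xi b_j}$ do not change the norms of $w$ and $v$. So Hölder's inequality gives, for such a $\varphi$,

$$\big|[R_z^k,\varphi,f]\big|\le\frac{M(T+1)\|f\|_\infty}{(1-z)^k},\qquad k=1,2.\tag{8}$$

*Step 3: a truncated exponential.* The function $e^{-|x|}$ is the Fourier transform of a probability measure. Hence

$$\chi_D(x):=\min\{1,e^{-2(x+D)}\}=e^{-D}e^{-x}e^{-|x+D|}$$

has mass at most $e^{-D}$. Let $W$ be the cubic B-spline equal to $1-6x^2+6|x|^3$ for $|x|\le\frac12$, to $2(1-|x|)^3$ for $\frac12\le|x|\le1$, and to $0$ otherwise. It satisfies $0\le W\le1$ and $W(x)\ge1-6x^2$. It is a positive multiple of the fourfold convolution of the indicator of $[-\frac14,\frac14]$, and $W(0)=1$. So it is also the Fourier transform of a probability measure. Define

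$$\varphi(x):=e^{-x}W(x/r)+(1+4r)\chi_{r/4}(x).$$

This function has mass at most $1+(1+4r)e^{-r/4}=1+O(\eta)$, and $0\le\varphi\le e^r+1+4r\le2\sqrt L$.

We claim that $\varphi$ almost dominates the tangent lines of $e^{-x}$:

$$\varphi(x)\ge e^{-a}\big(1+a-x-25\eta(2+a)^3\big)\qquad\text{for }a\ge0,\ x\ge-4r.\tag{9}$$

The following cases cover all possibilities.

- If $x\ge a+1$, the right-hand side is negative.
- If $-4r\le x\le-r/4$, then $\varphi(x)\ge1+4r\ge1-x\ge e^{-a}(1+a-x)$.
- If $r/4\le x\le a+1$, then $2+a\ge r/4$. So $1+a-x\le16\eta(2+a)^3$, and the right-hand side is negative.
- If $|x|\le r/4$ and $x\le a-2$, then $\varphi(x)\ge\frac12e^{-x}\ge e^{-a}(1+a-x)$, because $e^t\ge2(1+t)$ for $t\ge2$.
- If $a-2\le x\le a+1$, then $\varphi(x)\ge e^{-x}-6\eta x^2e^{-x}\ge e^{-a}\big(1+a-x-6e^2\eta(2+a)^2\big)$, and $6e^2<25(2+a)$.

*Step 4: estimates at a fixed time.* Fix $t\ge0$. Write $Q:=Q(t)$, $\chi:=\chi_{4r}$, $\pi_{ij}:=y_i|Q_{ij}|$ and

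$$\Omega:=\{(i,j):b_i-b_j>-4r\}.$$

The number $1-\chi(b_i-b_j)$ lies in $[0,1]$ and vanishes outside $\Omega$. So (7) gives, for $f\ge0$,

$$\sum_\Omega\pi_{ij}f_j\ge\operatorname{Re}[Q,1-\chi,f]\ge y^Tf-t\|f\|_\infty-\operatorname{Re}[Q,\chi,f].$$

Taking $f=\mathbf 1$ and $f=b$, and using $\sum_j\pi_{ij}\le y_i$, we get

$$T\ge\sum_\Omega\pi_{ij}\ge T-t-\operatorname{Re}[Q,\chi,\mathbf 1],\qquad\sum_\Omega\pi_{ij}(b_i-b_j)\le tL+\operatorname{Re}[Q,\chi,b].\tag{10}$$

The numbers $\pi_{ij}-y_i\operatorname{Re}Q_{ij}$ are nonnegative, and by (7) their sum is at most $t$. Hence

$$\operatorname{Re}[Q,\varphi,\mathbf 1]+2t\sqrt L\ge\sum_\Omega\pi_{ij}\,\varphi(b_i-b_j).$$

Let $\lambda:=1-2\eta$. Applying (9) with $a=\lambda t$, and then (10), we obtain

$$\begin{aligned}\operatorname{Re}[Q,\varphi,\mathbf 1]+2t\sqrt L\ \ge\ &e^{-\lambda t}\big((1+\lambda t)(T-t)-tL-25\eta(2+\lambda t)^3T\big)\\&-e^{-\lambda t}\operatorname{Re}\big((1+\lambda t)[Q,\chi,\mathbf 1]+[Q,\chi,b]\big).\end{aligned}\tag{11}$$

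*Step 5: integration.* Multiply (11) by $e^{-\eta t}$ and integrate over $t\ge0$. Put $z:=\lambda+\eta=1-\eta$, and recall that $T\ge L=e^{2r}$. By (8), the left-hand side becomes

$$\operatorname{Re}[R_\eta,\varphi,\mathbf 1]+\frac{2\sqrt L}{\eta^2}\le\frac{(1+O(\eta))(T+1)}{1-\eta}+\frac{2\sqrt L}{\eta^2}=T+O(\eta T).$$

The first term on the right becomes

$$T\Big(\frac1z+\frac\lambda{z^2}\Big)-\frac L{z^2}+O(1)+O(\eta T)=2T-L+O(\eta T).$$

The second term becomes $-\operatorname{Re}\big([R_z,\chi,\mathbf 1]+\lambda[R_z^2,\chi,\mathbf 1]+[R_z,\chi,b]\big)$. Since $\chi$ has mass at most $L^{-2}$, (8) bounds its modulus by

$$L^{-2}(T+1)\big(\eta^{-1}+\eta^{-2}+L\eta^{-1}\big)=O(\eta T).$$

Altogether, $T\le L+O(\eta T)$. Since $\eta=4/\log^2L$ is small, (6) follows. ∎

For $S=\operatorname{diag}(\kappa,1,\dots,1)$, the lower bound (4) exceeds $\kappa\log(\|s\|_p/\|s\|_\infty)$. So the leading term of Theorem 4.2 is optimal, as $n\to\infty$, for every $p$ and every $\kappa$.

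Theorem 3.2 might suggest that, for SDD matrices, the term $c\Lambda/\log^2\Lambda$ can be replaced by a constant. The next result shows that, for $p=2$, this term has exactly the right order.

**Theorem 4.3.** *There is a constant $c'>0$ such that, for all sufficiently large $n$, some real $n\times n$ SDD matrix $A$ satisfies*

$$\|A^{-1}\|_\infty\ge\Lambda\Big(1+\frac{c'}{\log^2\Lambda}\Big)\|A^{-1}\|_2,\qquad\Lambda:=\tfrac12\log n.$$

*Proof.* Let $m:=\lfloor\Lambda-2\log\Lambda-1\rfloor$ and

$$\rho:=1+\frac1m,\qquad r:=\lceil3\log m\rceil,\qquad d:=mr,\qquad\beta:=\frac1{12r^2},\qquad\varepsilon:=\beta\rho^{-d}.$$

Then $\varepsilon\le2^{-r}\le m^{-2}$. With $Z$ of order $m^2$ and $Y:=(Z^T)^d$, consider the SDD matrix

$$E:=(m+1)(I-Z)+\varepsilon(2I+Y).$$

Let $n_k:=\lceil m^2\rho^{2k}\rceil$ for $1\le k\le m^2$. Let $A_0$ be the block matrix whose $k$th diagonal block is $E_{kk}I_{n_k}$ and whose $(k,l)$ block, for $k\ne l$, has all its entries equal to $E_{kl}/n_l$. It is SDD, and its order is at most $2m^4e^{2m}\le n$. We take $A:=A_0\oplus2I$, of order $n$.

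On vectors that are constant on each block, $A_0$ acts as $E$. The vector with entries $x_k=m^2+1-k$ satisfies $(I-Z)x=\mathbf 1$, so $\|Ex\|_\infty\le m+1+3\varepsilon m^2\le m+4$. Therefore

$$\|A^{-1}\|_\infty\ge\frac{m^2}{m+4}\ge m-4.\tag{12}$$

On the orthogonal complement of the block-constant vectors, $A_0$ acts as $(m+1+2\varepsilon)I$. On the block-constant vectors, its matrix in the natural orthonormal basis has entries $E_{kl}\sqrt{n_k/n_l}$. Here $\sqrt{n_k/n_l}$ equals $\rho^{k-l}$ up to a relative error of at most $m^{-2}$. Only two off-diagonals are nonzero, so this matrix is within $(m+\beta)/m^2\le2/m$, in the 2-norm, of

$$X:=\gamma I+V,\qquad V:=m(I-Z)-\beta(I-Y),\qquad\gamma:=1+2\varepsilon+\beta\in[1,2].$$

Let us prove that $\|Xx\|_2\ge\gamma\|x\|_2$ for every real vector $x$. Extend $x$ by zeros to all integer indices and put

$$\Delta_1:=\sum_{k\ge1}(x_k-x_{k+1})^2,\qquad\Delta_d:=\sum_{k\in\mathbb Z}(x_k-x_{k-d})^2.$$

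Then

$$2x^T(I-Z)x=\Delta_1+x_1^2,\qquad\|(I-Z)x\|_2^2=\Delta_1,\qquad\|(I-Y)x\|_2^2\le\Delta_d=2x^T(I-Y)x.$$

Write $x_k-x_{k-d}$ as a sum of $d$ consecutive differences, and separate the difference $x_1-x_0=x_1$ from the others. The triangle inequality gives $\sqrt{\Delta_d}\le\sqrt d\,|x_1|+d\sqrt{\Delta_1}$, and so

$$\Delta_d\le2r^2(mx_1^2+m^2\Delta_1).$$

Since $\|Vx\|_2^2\ge\frac12m^2\Delta_1-\beta^2\Delta_d$ and $6\beta r^2=\frac12$, we conclude that

$$\|Xx\|_2^2-\gamma^2\|x\|_2^2=2\gamma\,x^TVx+\|Vx\|_2^2\ge mx_1^2+\tfrac12m^2\Delta_1-3\beta\Delta_d\ge0.$$

It follows that $\sigma_n(A)\ge1+\beta-2/m$. Together with (12), this gives

$$\frac{\|A^{-1}\|_\infty}{\|A^{-1}\|_2}\ge(m-4)\Big(1+\beta-\frac2m\Big)=\Lambda+\Big(\frac1{108}+o(1)\Big)\frac\Lambda{\log^2\Lambda}.\qquad∎$$

Theorems 3.1, 4.2 and 4.3, together with (3), prove the last row of Table 1. Thus $M$-matrices are the worst case for $p=1$, but not for $p=2$ and large $n$. For $p\ne1,2$ we have not determined the order of the second term. We have not optimized $c$ either, so Theorem 4.1 is the bound to use for a given matrix.

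## 5. Bounds for the minimal singular value

In this section $S$ and $\bar S$ are scaling matrices for $A$ and $A^T$, with condition numbers $\kappa$ and $\bar\kappa$. If $A$ and $A^T$ are Nekrasov, as in Corollary 4.3 of [11], both can be obtained from (2). We first bound the loss in (1).

**Corollary 5.1.** *Let $S$ and $\bar S$ be scaling matrices for $A$ and $A^T$, and let $\Lambda:=\max\{2,\frac12\log n\}$. Then*

$$\tau(A)\le\sigma_n(A)\le\sqrt{\kappa\bar\kappa}\;\Lambda\Big(1+\frac c{\log^2\Lambda}\Big)\tau(A).$$

*Among $n\times n$ matrices with $A$ and $A^T$ SDD, the supremum of $\sigma_n(A)/\tau(A)$ is $(\frac12+o(1))\log n$.*

*Proof.* Apply Theorem 4.2 with $p=2$ to $A$ and to $A^T$, and multiply the two inequalities. For the last assertion, the matrices of Example 2.2 with $S=I$ are $A_\theta=\operatorname{diag}(j)(I-\theta Z)$, and their transposes are also SDD. Let $A$ be the direct sum of the one of order $\lfloor n/2\rfloor$ and the transpose of the one of order $\lceil n/2\rceil$. Then $\sigma_n(A)\ge\frac12$, while $\lim_{\theta\to1}\tau(A)\le1/\mathcal H_{\lfloor n/2\rfloor}$. ∎

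The factor $\sqrt{\kappa\bar\kappa}$ cannot be dropped, even for symmetric Nekrasov matrices.

**Example 5.2.** For $n\ge2$ and $0<\theta<1$, let

$$A=\begin{pmatrix}I_{n-1}&-\theta v\\-\theta v^T&1\end{pmatrix},\qquad v:=\frac{\mathbf 1}{\sqrt{n-1}}.$$

Here $h_i(A)=\theta/\sqrt{n-1}$ for $i<n$ and $h_n(A)=\theta^2$, so $A=A^T$ is Nekrasov. We have $\sigma_n(A)=1-\theta$, and the last row of $A^{-1}$ is $(\theta v^T,1)/(1-\theta^2)$. Hence

$$\frac{\sigma_n(A)}{\tau(A)}\ge\frac{1+\theta\sqrt{n-1}}{1+\theta}.$$

As $\theta\to1$, the right-hand side tends to $(1+\sqrt{n-1})/2$, and the condition numbers of the scaling matrices (2) tend to $\sqrt{n-1}$.

Finally, the maximum principle gives an alternative to (1) in which $A^T$ enters only through $\bar\kappa$. Its proof follows the classical proof of Hardy's inequality. Let

$$\mathcal B(A,S):=\frac{\max_i s_i}{\min_i\big(|a_{ii}|s_i-\sum_{j\ne i}|a_{ij}|s_j\big)}.$$

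Varah's bound applied to $AS$ gives $\|A^{-1}\|_\infty\le\mathcal B(A,S)$. For the scaling matrices (2), this is Theorem 3.2 of [11].

**Theorem 5.3.** *If $S$ is a scaling matrix for $A$, then $\|A^{-1}\|_2\le2\sqrt\kappa\,\|A^{-1}\|_1$. If, in addition, $\bar S$ is a scaling matrix for $A^T$, then*

$$\sigma_n(A)\ge\frac1{2\sqrt{\bar\kappa}\;\mathcal B(A,S)}.\tag{13}$$

*Proof.* Let $f\ge0$ and $\nu:=\|A^{-1}\|_1$. Take $\psi(t)=2t$ in Theorem 2.1(iii) and sum over $i$:

$$\sum_is_iu_i^2\le2\nu\sum_jf_ju_j\le2\nu\Big(\sum_j\frac{f_j^2}{s_j}\Big)^{1/2}\Big(\sum_js_ju_j^2\Big)^{1/2}.$$

Hence $\|Gf\|_2^2=\sum_is_i^2u_i^2\le4\kappa\nu^2\|f\|_2^2$. Since $\|A^{-1}\|_2\le\|G\|_2$, the first assertion follows. Applying it to $A^T$ gives (13). ∎

The bound of Corollary 4.3 of [11] is $\big(\mathcal B(A,S)\,\mathcal B(A^T,\bar S)\big)^{-1/2}$, so (13) improves it whenever $\mathcal B(A^T,\bar S)>4\bar\kappa\,\mathcal B(A,S)$. It can even improve every bound derived from (1). For $A=(I-\theta Z^T)\operatorname{diag}(j)_{j=1}^n$ and $S=\bar S=I$, (13) gives $\sigma_n(A)\ge\frac12$ for all $n$, whereas $\tau(A)\to\mathcal H_n^{-1/2}$ as $\theta\to1$.
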